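\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{On When Every Closed Assumption Has Identifying Content in Instrumental Variable Models with a Continuous Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
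\maketitle

\begin{abstract}
This paper asks which assumptions shrink the identified set for the joint distribution of potential outcomes when potential outcomes are continuously distributed and the treatment and an exogenous instrument take finitely many values. I show that three properties of the data are equivalent: every closed assumption that the data do not already imply strictly shrinks this set; Roy models with unrestricted deterministic utilities are dense among the models that generate the data; and no value of the instrument is redundant. With a binary instrument, all three hold whenever the instrument changes the joint distribution of outcome and treatment. With more values and an overlap condition, they hold whenever these distributions are linearly independent across values. Allowing for redundancy, I also give a necessary and sufficient condition for comparing closed assumptions on selection, and list all restrictions on the set of response types that never shrink the identified set unless they are rejected.
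\end{abstract}

\newpage

\section{Introduction}

This paper asks which assumptions have identifying content on the joint distribution of potential outcomes in an instrumental variable model. Let $Y$ be an outcome in a nondegenerate interval $\cY\subseteq\bR$, let $D$ be a treatment in $\cD=\{0,\ldots,K-1\}$ with $K\geq 2$, and let $Z$ be an instrument with finite support $\cZ$. Each unit has potential outcomes $\bY=(Y_d:d\in\cD)$ and a response type $T=(D_z:z\in\cZ)$, which lists its potential treatments. Throughout, each $Y_d$ is continuously distributed, in the sense that it has no atoms, and
\begin{align}\label{eq:model}
Y=Y_D~,\qquad D=D_Z~,\qquad (\bY,T)\perp Z~.
\end{align}
Researchers usually add something to \eqref{eq:model}. The leading example is the instrument monotonicity assumption of \cite{ia94}, which for a binary treatment and instrument reads
\begin{align}\label{eq:mon}
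D_1\geq D_0~.
\end{align}
Others are its ordered, unordered and partial versions \citep{ai95,hp18,mtw21}, bounds on the share of defiers or on disagreement between judges, and restrictions that tie selection to outcomes. An added assumption has identifying content if it makes the identified set for the distribution of $\bY$ strictly smaller.

Much of what is known suggests that assumptions on selection add little. When \eqref{eq:mon} is not rejected, it does not change the identified set for the average treatment effect or for the marginal distributions of the potential outcomes \citep{bp97,hv01,k21}. For average effects and finite outcome spaces, \cite{bhmsv24} extend this to every restriction on selection that implies their generalized monotonicity condition. \cite{kmr26} reach a similar conclusion for a class of policy effects. The starting point of this paper is the finding of \cite{kamat18} that the joint distribution behaves differently. With all variables binary, he shows that \eqref{eq:mon} has identifying content exactly when two conditions hold. One says that the data do not already imply \eqref{eq:mon}. The other says that the bound it adds is not a trivial one. More recently, \cite{bsv26} show how to measure, by linear programming, the identifying power of given linear restrictions for a given scalar parameter in a finite model. These results leave open whether identifying content on the joint distribution is special to a few assumptions or is the general rule.

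I show that with a continuous outcome it is the general rule. Call an assumption closed if it is preserved under limits; all the monotonicity conditions and bounds above are closed. Proposition \ref{pr:main} states that \emph{every} closed assumption not implied by the data has identifying content if and only if no value of the instrument is redundant. The assumption may concern selection, outcomes or both, and the statement applies at each distribution of the data compatible with \eqref{eq:model}. Redundancy means that what is observed at some value of the instrument can always be reproduced by assigning treatment to response types in a different way. Proposition \ref{pr:red} expresses this in terms of the data. A binary instrument has no redundant value if it changes the distribution of $(Y,D)$ at all. With more values, under an overlap condition and when no value fully determines the treatment, a value is redundant exactly when its distribution of $(Y,D)$ is a mixture of the others.

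The result comes from a representation that is of separate interest. Absent redundancy, every model that generates the data is a limit of Roy models,
\begin{align*}
D_z=\operatorname*{arg\,max}_{d\in\cD}~u_z(Y_d,d)~,
\end{align*}
that generate exactly the same data. Here the utility functions $u_z$ are unrestricted but common to all units. A Roy model is the only model with its data and its distribution of $\bY$. Thus a closed assumption that excludes any model excludes a nearby Roy model, and with it a distribution of potential outcomes.

The same construction handles closed assumptions on selection when there is redundancy. Proposition \ref{pr:garble} compares the identified sets of any two of them through a garbling condition in the spirit of \cite{b53}. Corollary \ref{co:menu} then lists all restrictions on the set of response types that have no identifying content for any data compatible with them. Apart from copied or mirrored values of the instrument, they only specify which treatments are available at each value.

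\section{Identification Analysis}\label{sec:analysis}

Let $\cT=\cD^{\cZ}$ be the set of response types, and let $\bQ$ be the set of distributions of $(\bY,T)$ under which no $Y_d$ has an atom. For $Q\in\bQ$, write $\bar\mu(Q)$ for the distribution of $\bY$, write $q$ for the distribution of $T$, and let
\begin{align*}
Q_{t,d}(B)=Q\{T=t,~Y_d\in B\}~.
\end{align*}
All subsets of $\cY$ and all functions on it are Borel. The data consist of the distributions $P_z(B,d)=\text{Prob}\{Y\in B,D=d\,|\,Z=z\}$. By \eqref{eq:model}, $Q$ generates the data if
\begin{align}\label{eq:data}
\sum_{t\in\cT}1\{t_z=d\}\,Q_{t,d}(B)=P_z(B,d)\quad\text{for all }z,d,B~.
\end{align}
Let $\bQ_E$ be the set of $Q\in\bQ$ that satisfy \eqref{eq:data}. I suppose throughout that it is nonempty.

An \emph{assumption} is a set $\bA\subseteq\bQ$. The identified sets without and with it are
\begin{align*}
\Theta_E=\{\bar\mu(Q):Q\in\bQ_E\}\quad\text{and}\quad\Theta_{\bA}=\{\bar\mu(Q):Q\in\bQ_E\cap\bA\}~.
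\end{align*}
The assumption has \emph{identifying content} if $\Theta_{\bA}\subsetneq\Theta_E$. It is \emph{implied by the data} if $\bQ_E\subseteq\bA$, in which case it clearly has none. A \emph{selection assumption} takes the form $q\in\cS$ for a set $\cS$ of distributions on $\cT$. A \emph{support restriction} is the special case $Q\{T\in\cR\}=1$ for a nonempty $\cR\subseteq\cT$. I write $\Theta_{\cS}$ and $\Theta_{\cR}$ for their identified sets.

The main result uses three further notions. The first is closedness. For a finite partition $\cC$ of $\cY$, let $\rho_{\cC}(Q,Q')$ be the total variation distance between $Q$ and $Q'$ after each $Y_d$ is replaced by its cell in $\cC$. The words \emph{closed} and \emph{dense} refer to the topology on $\bQ$ with basic neighborhoods $\{Q':\rho_{\cC}(Q,Q')<\delta\}$. Any assumption that is closed in $\bQ$ under weak convergence is closed.\footnote{A bounded continuous function is uniformly continuous on a compact set that carries nearly all the mass of $Q$, and so is nearly constant there on the cells of a fine partition. Its expectation is therefore continuous in the topology just defined.} This covers selection assumptions with $\cS$ closed, and hence support restrictions and finite unions of them. It also covers any family of weak inequalities on expectations of bounded continuous functions of $(\bY,T)$. Examples of the latter are $Y_1\geq Y_0$ and, for a binary treatment and instrument, $E[D_1-D_0\,|\,\bY]\geq0$.

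The second notion is Roy selection. Call $Q\in\bQ$ a \emph{Roy distribution} if there are bounded functions $u_z:\cY\times\cD\to\bR$ such that, $Q$-almost surely,
\begin{align}\label{eq:roy}
u_z(Y_{D_z},D_z)>u_z(Y_d,d)\quad\text{for all }z\in\cZ\text{ and }d\neq D_z~.
\end{align}
Units then know their potential outcomes and have no idiosyncratic tastes or costs.

The third notion is redundancy. Let $\cT_P$ be the set of \emph{feasible} types, i.e.\ those with positive probability under some $Q\in\bQ_E$. A \emph{rule} $m$ gives each $t\in\cT_P$ a probability vector $(m_d(t):d\in\cD)$ over treatments. It \emph{replicates} $z$ if
\begin{align}\label{eq:replicate}
\sum_{t\in\cT_P}m_d(t)\,Q_{t,d}(B)=P_z(B,d)\quad\text{for all }d,B\text{ and all }Q\in\bQ_E~.
\end{align}
By \eqref{eq:data}, the rule $m_d(t)=1\{t_z=d\}$ always does so. The value $z$ is \emph{redundant} if some other rule does so as well.

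The following proposition is the main result. All proofs are in the appendices.

\begin{proposition}\label{pr:main}
For any data with $\bQ_E\neq\emptyset$, the following are equivalent.
\begin{enumerate}[(i)]
\item No value of the instrument is redundant.
\item The Roy distributions in $\bQ_E$ are dense in $\bQ_E$.
\item Every closed assumption $\bA$ that is not implied by the data satisfies $\Theta_{\bA}\subsetneq\Theta_E$.
\end{enumerate}
\end{proposition}

The main step is from (i) to (ii), and its idea is as follows. The data restrict the distribution of $(T,Y_d)$ one treatment at a time. They say nothing about how the potential outcomes depend on each other given $T$. After a small perturbation of $Q$, a separation argument turns (i) into recodings of the outcomes under which every type chooses the treatment that is best for it \emph{on average}. Because $Y_d$ is continuous, one can extract from it a score that is distributed, given $T$, almost like this average plus a very large noise term. One can then recouple the potential outcomes so that the noise is the same for all treatments. This leaves the data unchanged, but the noise now cancels from comparisons between treatments. Each unit then chooses the treatment that is best for it \emph{individually}.

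To use Proposition \ref{pr:main}, we need to check (i) from the data. Let $\cD_z=\{d:P_z(\cY,d)>0\}$ be the \emph{menu} at $z$, and call a treatment $d$ \emph{forced} if $\cD_z=\{d\}$ for some $z$. Say that the data have \emph{overlap} if there are $Q\in\bQ_E$, $\eta>0$ and distributions $G_d$ on $\cY$ with
\begin{align}\label{eq:overlap}
Q_{t,d}\geq\eta\,q(t)\,G_d\quad\text{for all }t,d~.
\end{align}
This holds, for instance, if for each $d$ the true densities of $Y_d$ given the types in the population are all positive on a common interval.

\begin{proposition}\label{pr:red}
\begin{enumerate}[(a)]
\item If $\cZ=\{0,1\}$ and $P_0\neq P_1$, then neither value is redundant.
\item Suppose that the data have overlap. Then $\cT_P=\prod_z\cD_z$, and a rule $m$ replicates $z$ if and only if there are real numbers $(a_{z'}:z'\in\cZ)$ with
\begin{align}\label{eq:affine}
m_d(t)=\sum_{z'}a_{z'}1\{t_{z'}=d\}~\text{ for all }d\in\cD,~t\in\cT_P~,\quad\text{and}\quad P_z=\sum_{z'}a_{z'}P_{z'}~.
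\end{align}
In particular, no value is redundant if the distributions $(P_z:z\in\cZ)$ are linearly independent.
\item Suppose that the data have overlap and at most one treatment is forced. Then $z$ is redundant if and only if $|\cD_z|\geq2$ and $P_z$ is a convex combination of $(P_{z'}:z'\neq z)$.
\end{enumerate}
\end{proposition}

Thus, with a binary instrument such that $P_0\neq P_1$ and any finite number of treatments, a closed assumption has identifying content if and only if the data do not imply it. Of the two conditions in \cite{kamat18}, only the first remains, and it now applies to all closed assumptions at once.

For selection assumptions, the identifying content can be located more precisely.

\begin{corollary}\label{co:where}
Suppose that no value is redundant, and let $\cS$ be a closed selection assumption that is not implied by the data.
\begin{enumerate}[(a)]
\item Some $\mu\in\Theta_E$ has a collection of bivariate marginals that no member of $\Theta_{\cS}$ has.
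\item Let $\cC_1,\cC_2,\ldots$ be successively finer finite partitions of $\cY$ that generate its Borel sets. For all large $n$, $\cS$ has identifying content in the finite model in which outcomes are replaced by their cells in $\cC_n$.
\item If $\cS$ is a support restriction $\cR$ with $\Theta_{\cR}\neq\emptyset$, then there are bounded functions $u_z$ such that imposing it strictly raises the sharp lower bound on
\begin{align}\label{eq:welfare}
E\Big[\max_{t\in\cR}\sum_{z}u_z(Y_{t_z},t_z)\Big]~.
\end{align}
\end{enumerate}
\end{corollary}

Pairs cannot be replaced by single potential outcomes in (a), since \eqref{eq:mon}, when not rejected, has no content for the marginal distributions \citep{k21}.

Two questions remain for selection assumptions. One is which of them keep their content when some value is redundant. The other is when one of them adds content to another. The next proposition answers both. For a Markov kernel $M$ on $\cT$, let $QM$ be the distribution of $(\bY,T')$ when $(\bY,T)\sim Q$ and, given $(\bY,T)$, the type $T'$ is drawn from $M(\cdot\,|\,T)$. In words, $QM$ garbles the types without looking at the outcomes.

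\begin{proposition}\label{pr:garble}
Let $\cS$ and $\cS'$ be selection assumptions, with $\cS$ closed. Then $\Theta_{\cS'}\subseteq\Theta_{\cS}$ if and only if, for every $Q\in\bQ_E$ with $q\in\cS'$, there is a Markov kernel $M$ on $\cT$ such that $QM\in\bQ_E$ and $qM\in\cS$.
\end{proposition}

The definition of the identified set allows the new type to depend on all the potential outcomes. The proposition says that this freedom is of no use if the whole identified set is to be preserved.

We can now list the support restrictions that never have identifying content. Given $\cR$, let $\cD_z(\cR)=\{t_z:t\in\cR\}$, and say that $\cR$ forces $d$ if $\cD_z(\cR)=\{d\}$ for some $z$. Consider two values $z,z'$ at which these sets have at least two elements. Call them \emph{copies} if $t_z=t_{z'}$ for all $t\in\cR$. Call them \emph{mirrors} if $\cD_z(\cR)=\cD_{z'}(\cR)$ consists of two treatments, $\cR$ forces both of them, and $t_z\neq t_{z'}$ for all $t\in\cR$.

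\begin{corollary}\label{co:menu}
A support restriction $\cR$ satisfies $\Theta_{\cR}=\Theta_E$ for all data with $\Theta_{\cR}\neq\emptyset$ if and only if
\begin{align}\label{eq:menu}
\cR=\Big\{t\in\prod_z\cD_z(\cR):~t_z=t_{z'}\text{ for all copies }z,z'~,~~t_z\neq t_{z'}\text{ for all mirrors }z,z'\Big\}~.
\end{align}
\end{corollary}

Mirrors arise only if the design has perfect compliance with two different treatments. Outside that case, once copies are merged, any support restriction that links choices at different values of the instrument has identifying content for some data compatible with it.

\begin{remark}
Neither closedness nor continuity can be dropped. Take a binary treatment and instrument, with always-takers, never-takers and compliers all present, no defiers, and $T$ independent of $\bY$. Then $P_0\neq P_1$. The assumption that $D_0$ and $D_1$ are independent given $\bY$ fails in this model, so the data do not imply it. Yet it has no identifying content, because making the $D_z$ conditionally independent changes neither \eqref{eq:data} nor $\bar\mu(Q)$. This freedom is also why, under exogeneity alone, the identified set can be described one instrument value at a time \citep{bmm12,sgcr24,kmr26}. If instead the potential outcomes in this example are fair coins, then \eqref{eq:mon} is not implied by the data but has no identifying content, by \citet[Corollary 2.1]{kamat18}.
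\end{remark}

\begin{remark}
Absent redundancy, Proposition \ref{pr:main} shows that Roy selection with unrestricted utilities cannot be rejected, and does not change the bounds on the expectation of any bounded continuous function of $(\bY,T)$. \cite{hh90} give an early rationalization result for the Roy model in a single cross-section. The utilities constructed here need not be monotone or continuous in the outcome. There is thus no conflict with the testable implications of Roy models that restrict utility, as in \cite{hmm20}.
\end{remark}

\begin{remark}
The proofs borrow several ideas. Lemma \ref{le:pure} is the purification theorem of \cite{dww51}, in the countable form of \cite{e87}, proved by the extreme point method of \cite{l66}. The argument that a Roy distribution is determined by its data and its distribution of $\bY$ parallels the one for additive sets in \cite{flrs90}. Lemma \ref{le:couple} uses the transformation of \cite{r52}, and its part (c) is a one-time pad. The conclusion that any model can be perturbed so as to be uniquely determined resembles the structure theorem of \cite{wy07} in game theory.
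\end{remark}

\begin{remark}
The results concern whether an identified set shrinks. They do not say by how much, and the functions in \eqref{eq:welfare} depend on the data. For the size of the reduction for a prespecified parameter in finite models, see \cite{bsv26}. Treatments and instruments with infinitely many values are not covered.
\end{remark}

\newpage
\appendix
\numberwithin{equation}{section}
\renewcommand{\theequation}{\Alph{section}-\arabic{equation}}

\section{Auxiliary Results}

I repeatedly use the following observation. Any family of atomless measures $(Q_{t,d})$ whose masses $Q_{t,d}(\cY)=q(t)$ do not depend on $d$ and sum to one over $t$ comes from some $Q\in\bQ$: take the potential outcomes to be independent given $T$. Whether this $Q$ lies in $\bQ_E$ is decided by \eqref{eq:data}.

\begin{lemma}\label{le:pure}
Let $\nu_1,\ldots,\nu_n$ be finite atomless measures on $\cY$. Let $(\phi_k:k\in\mathcal{N})$ be countably many nonnegative functions that sum to one. Then there is a function $\kappa:\cY\to\mathcal{N}$ with $\nu_i\{\kappa=k\}=\int\phi_k\,d\nu_i$ for all $i$ and $k$.
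\end{lemma}

\begin{proof}
Let $\nu=\sum_i\nu_i$. Consider the families $(\chi_k)$ of nonnegative elements of $L^\infty(\nu)$ whose finite partial sums are at most one and that satisfy $\int\chi_k\,d\nu_i=\int\phi_k\,d\nu_i$ for all $i,k$. They form a nonempty convex set that is compact in the product of the weak$^*$ topologies, so it has an extreme point $(\chi_k)$. Adding up the constraints gives $\sum_k\chi_k=1$ almost everywhere.

Suppose that the $\chi_k$ are not all indicators. Then there are $k\neq l$, $c>0$ and a set $B$ with $\nu(B)>0$ on which $\chi_k,\chi_l\geq c$. Since $\nu$ is atomless, the elements of $L^\infty(\nu)$ that vanish off $B$ form an infinite-dimensional space. It contains some $g\neq0$ with $|g|\leq c$ and $\int g\,d\nu_i=0$ for all $i$. Replacing $(\chi_k,\chi_l)$ by $(\chi_k\pm g,\chi_l\mp g)$ contradicts extremality. Hence the $\chi_k$ are almost everywhere the indicators of a partition, which defines $\kappa$.
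\end{proof}

For $Q\in\bQ_E$, let $H_d(Q)\subseteq\bR^{\cT_P}$ be the span of the vectors $(Q_{t,d}(B):t\in\cT_P)$ as $B$ varies. Let $H_d$ be the span of all the $H_d(Q)$ with $Q\in\bQ_E$. Write $b_{z,d}(t)=1\{t_z=d\}$. Subtracting \eqref{eq:data} from \eqref{eq:replicate} shows that
\begin{align}\label{eq:orth}
m\text{ replicates }z\quad\Longleftrightarrow\quad m_d-b_{z,d}\text{ is orthogonal to }H_d\text{ for all }d~.
\end{align}
Call $Q\in\bQ_E$ \emph{spanning} if $H_d(Q)=H_d$ for all $d$. A spanning $Q$ has $q(t)>0$ for all $t\in\cT_P$.

\begin{lemma}\label{le:span}
The spanning distributions are dense in $\bQ_E$.
\end{lemma}

\begin{proof}
Choose $Q^1,\ldots,Q^n\in\bQ_E$ and sets $B_1=\cY,B_2,\ldots,B_l$ such that, for each $d$, the vectors $(Q^i_{t,d}(B_j))_t$ span $H_d$. By Lemma \ref{le:pure}, there is a partition $\cY_1,\ldots,\cY_n$ of $\cY$ that splits each of the measures $Q^i_{t,d}(\cdot\cap B_j)$ into $n$ equal parts. Define
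\begin{align*}
Q^*_{t,d}(B)=\sum_{i=1}^nQ^i_{t,d}(B\cap\cY_i)~.
\end{align*}
The mass of $Q^*_{t,d}$ is $n^{-1}\sum_iq^i(t)$, which does not depend on $d$. Moreover, \eqref{eq:data} holds on each $\cY_i$. So these measures come from some $Q^*\in\bQ_E$. Since $Q^*_{t,d}(B_j\cap\cY_i)=Q^i_{t,d}(B_j)/n$, it is spanning.

Now take any $Q\in\bQ_E$ and let $Q^{\lambda}=(1-\lambda)Q+\lambda Q^*\in\bQ_E$ for $\lambda\in[0,1]$. For each $d$, the matrix with columns $(Q^\lambda_{t,d}(B_j\cap\cY_i))_t$ has a minor of order $\dim H_d$ that is nonzero at $\lambda=1$. This minor is a polynomial in $\lambda$. Hence $Q^\lambda$ is spanning for all but finitely many $\lambda$, and $\rho_{\cC}(Q,Q^\lambda)\leq\lambda$ for every $\cC$.
\end{proof}

The next lemma is the main construction. It turns differences in conditional means into differences that hold for almost every unit. Let $\Gamma$ be the finite additive group $(\mathbf{Z}/K\mathbf{Z})^{\cT}$, and let $\iota_t\in\Gamma$ be the unit vector of type $t$.

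\begin{lemma}\label{le:couple}
Let $Q\in\bQ$, let $g_d:\cY\to\bR^J$ be bounded for each $d$, and let $h_d(t)=E_Q[g_d(Y_d)\,|\,T=t]$ when $q(t)>0$. For any finite partition $\cC$ and $\delta\in(0,1)$, there are $\tilde Q\in\bQ$ and functions $v_d:\cY\to\bR^J$ and $\sigma_d:\cY\to\Gamma$ with the following properties.
\begin{enumerate}[(a)]
\item $\tilde Q_{t,d}=Q_{t,d}$ for all $t,d$, and $\rho_{\cC}(Q,\tilde Q)\leq\delta$.
\item Each $v_d(Y_d)$ is integrable and, $\tilde Q$-almost surely, for all $d,e\in\cD$,
\begin{align*}
\big\|v_d(Y_d)-v_e(Y_e)-\big(h_d(T)-h_e(T)\big)\big\|_\infty\leq\delta~.
\end{align*}
\item $\tilde Q$-almost surely, $\sigma_d(Y_d)-\sigma_e(Y_e)=(d-e)\,\iota_T$ for all $d,e\in\cD$. In particular, any two potential outcomes determine $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The noise.} Let $F(x)=1/(1+e^{-x})$, $f=F(1-F)$ and $\psi=2F-1$. For $|s|\leq1/2$, the function $F_s=F-sf$ is a distribution function with positive density $f\cdot(1+s\psi)$. Since $F_s=F\cdot(1-s(1-F))$ and $1-F_s=(1-F)(1+sF)$, we have
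\begin{align*}
\log\frac{F_s(x)}{1-F_s(x)}=x+\log\big(1-s(1-F(x))\big)-\log\big(1+sF(x)\big)~.
\end{align*}
As $|\log(1+r)-r|\leq r^2$ for $|r|\leq1/2$, the right side is within $s^2$ of $x-s$. Therefore
\begin{align}\label{eq:shift}
\big|F_s^{-1}(F(\xi))-\xi-s\big|\leq s^2\quad\text{for all }\xi\in\bR~.
\end{align}

For $\theta\in\bR^J$ with $\|\theta\|_1\leq1/4$, consider
\begin{align*}
f_\theta(x)=\Big(1+\sum_{j=1}^J\theta_j\psi(x_j)\Big)\prod_{j=1}^Jf(x_j)~.
\end{align*}
Because $|\psi|\leq1$ and $\int\psi f=0$, this is a density. Under it, coordinate $j$ given the earlier ones has distribution function $F_{s_j}$, where $s_j=\theta_j/(1+\sum_{i<j}\theta_i\psi(x_i))$. Let $\xi=(\xi_1,\ldots,\xi_J)$ have independent coordinates with distribution $F$. Define $X(\theta)$ recursively by $X_j(\theta)=F_{s_j}^{-1}(F(\xi_j))$, with $s_j$ evaluated at the coordinates already defined. Then $X(\theta)$ has density $f_\theta$. We have $|s_j|\leq\frac43\|\theta\|_1$ and $|s_j-\theta_j|\leq\frac43\|\theta\|_1^2$, so \eqref{eq:shift} gives
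\begin{align}\label{eq:shiftJ}
\|X(\theta)-\xi-\theta\|_\infty\leq4\|\theta\|_1^2~.
\end{align}

\textbf{Step 2: The scores.} Let $L$ bound $\|g_d(y)\|_1$ over all $d$ and $y$. Choose $\epsilon>0$ such that $\epsilon L\leq\min\{1/4,\delta/2\}$ and $(4L^2+1)\epsilon\leq\delta/2$. Let $[x]$ be $x$ rounded down to the grid $\epsilon^2\mathbf{Z}^J$, and let $U$ be uniform on $\Gamma$ and independent of $\xi$. For $k$ in the countable set $\mathcal{N}=\epsilon^2\mathbf{Z}^J\times\Gamma$, let
\begin{align*}
\phi_k(\theta)=\text{Prob}\{([X(\theta)],U)=k\}~.
\end{align*}
From the form of $f_\theta$, the function $\phi_k$ is affine in $\theta$, $\phi_k(0)>0$, and $|\phi_k(\theta)/\phi_k(0)-1|\leq\|\theta\|_1$.

For each $d$, apply Lemma \ref{le:pure} to the functions $y\mapsto\phi_k(\epsilon g_d(y))$ and the measures $Q_{t,d}(\cdot\cap C)$ with $t\in\cT$ and $C\in\cC$. This gives $\kappa_d:\cY\to\mathcal{N}$ such that
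\begin{align*}
Q_{t,d}(C\cap\{\kappa_d=k\})=\int_C\phi_k(\epsilon g_d(y))\,Q_{t,d}(dy)~.
\end{align*}
Using that $\phi_k$ is affine, and then that $(1-\epsilon L)/(1+\epsilon L)\geq1-\delta$, we obtain for $q(t)>0$
\begin{align}
Q\{\kappa_d(Y_d)=k\,|\,T=t\}&=\phi_k(\epsilon h_d(t))~,\label{eq:score}\\
Q\{Y_d\in C\,|\,T=t,\kappa_d(Y_d)=k\}&\geq(1-\delta)\,Q\{Y_d\in C\,|\,T=t\}~.\label{eq:cells}
\end{align}
Define $v_d$ and $\sigma_d$ by $\kappa_d=(\epsilon v_d,\sigma_d)$.

\textbf{Step 3: The coupling.} Draw $T\sim q$ independently of $(\xi,U)$. Using the same $\xi$ and $U$ for every $d$, set
\begin{align*}
N_d=\big([X(\epsilon h_d(T))],~U+d\,\iota_T\big)~.
\end{align*}
By \eqref{eq:score}, $(T,N_d)$ has the distribution that $(T,\kappa_d(Y_d))$ has under $Q$.

Next draw cells $(C_d:d\in\cD)$, given $T=t$ and $N_d=k_d$ for all $d$. With probability $1-\delta$, draw them from the joint distribution of the cells of $\bY$ under $Q(\cdot\,|\,T=t)$. Otherwise, draw each $C_d$ separately with probabilities
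\begin{align*}
\delta^{-1}\big(Q\{Y_d\in C\,|\,T=t,\kappa_d(Y_d)=k_d\}-(1-\delta)\,Q\{Y_d\in C\,|\,T=t\}\big)~,
\end{align*}
which are nonnegative by \eqref{eq:cells}. Finally, draw each $Y_d$ from its distribution under $Q$ given $T=t$, $\kappa_d(Y_d)=k_d$ and $Y_d\in C_d$. Let $\tilde Q$ be the resulting distribution of $(\bY,T)$.

For each $d$, the successive conditional distributions of $T$, $N_d$, $C_d$ and $Y_d$ agree with those of the type, score, cell and outcome under $Q$. Hence $\tilde Q_{t,d}=Q_{t,d}$. Also, conditionally on an event of probability $1-\delta$, the type and the cells have their joint distribution under $Q$. This proves (a). By construction, $\kappa_d(Y_d)=N_d$ almost surely, which gives (c). Together with \eqref{eq:shiftJ}, it also gives
\begin{align*}
\|v_d(Y_d)-\xi/\epsilon-h_d(T)\|_\infty\leq(4L^2+1)\epsilon\leq\delta/2~.
\end{align*}
Since $\xi$ is integrable and does not depend on $d$, (b) follows.
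\end{proof}

\section{Proof of Proposition \ref{pr:main}}\label{sec:main}

\textbf{Part 1}: (i) implies (ii). Fix $z$. I first show that there are vectors $x^z_d\in H_d$ with
\begin{align}\label{eq:gap}
x^z_{t_z}(t)>x^z_d(t)\quad\text{for all }t\in\cT_P\text{ and }d\neq t_z~.
\end{align}
If there are none, Gordan's theorem of the alternative gives numbers $\lambda(t,d)\geq0$, not all zero, such that
\begin{align}\label{eq:gordan}
\sum_{t\in\cT_P}\sum_{d\neq t_z}\lambda(t,d)\big(x_d(t)-x_{t_z}(t)\big)=0\quad\text{for all }(x_d)\in\prod_dH_d~.
\end{align}
Scale them so that $\sum_{d\neq t_z}\lambda(t,d)\leq1$ for all $t$. Define a rule by $m_d(t)=\lambda(t,d)$ for $d\neq t_z$, with the remaining probability on $t_z$. The left side of \eqref{eq:gordan} equals $\sum_d\sum_t(m_d(t)-b_{z,d}(t))\,x_d(t)$. So $m$ replicates $z$ by \eqref{eq:orth}. Since $\lambda\neq0$, this makes $z$ redundant, contrary to (i).

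By Lemma \ref{le:span}, it suffices to approximate a spanning $Q$. For such a $Q$ we have $x^z_d\in H_d(Q)$, so $x^z_d(t)=\int g^z_d\,dQ_{t,d}$ for a simple function $g^z_d$. Then
\begin{align*}
h^z_d(t)=E_Q[g^z_d(Y_d)\,|\,T=t]=x^z_d(t)/q(t)~.
\end{align*}
By \eqref{eq:gap}, the minimum $\gamma$ of $h^z_{t_z}(t)-h^z_d(t)$ over $z$, $t\in\cT_P$ and $d\neq t_z$ is positive. Apply Lemma \ref{le:couple} with $g_d=(g^z_d:z\in\cZ)$, any $\cC$ and any $\delta<\min\{1,\gamma\}$. By its part (a), $\tilde Q\in\bQ_E$ and $\rho_{\cC}(Q,\tilde Q)\leq\delta$. By its part (b), almost surely
\begin{align*}
v^z_{D_z}(Y_{D_z})-v^z_d(Y_d)\geq\gamma-\delta>0\quad\text{for all }z\text{ and }d\neq D_z~.
\end{align*}
Hence $\tilde Q$ satisfies \eqref{eq:roy} with $u_z(y,d)=\arctan v^z_d(y)$.

\medskip\noindent\textbf{Part 2}: (ii) implies (iii). Let $\bA$ be closed and not implied by the data. Then $\bQ_E\setminus\bA$ is nonempty and relatively open, so it contains a Roy distribution $\tilde Q$, with utilities $u_z$. Let $Q'\in\bQ_E$ satisfy $\bar\mu(Q')=\bar\mu(\tilde Q)$. Both generate $P_z$, so
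\begin{align*}
E_{Q'}[u_z(Y_{D_z},D_z)]=\int u_z\,dP_z=E_{\tilde Q}\big[\max_du_z(Y_d,d)\big]=E_{Q'}\big[\max_du_z(Y_d,d)\big]~.
\end{align*}
Thus $D_z$ maximizes $u_z(Y_d,d)$ almost surely under $Q'$ as well. The maximizer is unique for $\bar\mu(\tilde Q)$-almost every $\bY$. So $T$ is the same function of $\bY$ under both distributions, and $Q'=\tilde Q\notin\bA$. Hence $\bar\mu(\tilde Q)\in\Theta_E\setminus\Theta_{\bA}$.

\medskip\noindent\textbf{Part 3}: (iii) implies (i). Suppose that a rule $m$ makes $z$ redundant. Let $M$ be the kernel that redraws coordinate $z$ of a feasible type $t$ from $m(t)$, and leaves other coordinates and infeasible types unchanged. By \eqref{eq:replicate}, $Q\in\bQ_E$ implies $QM\in\bQ_E$. Consider
\begin{align*}
\bA=\{Q\in\bQ:Q\geq\tfrac12QM\}~,
\end{align*}
where the inequality is between measures. It can be checked on nonnegative bounded continuous functions, so $\bA$ is closed.

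For any $Q\in\bQ_E$, the distribution $Q'=\sum_{n\geq0}2^{-n-1}QM^n$ lies in $\bQ_E$ and has $\bar\mu(Q')=\bar\mu(Q)$. It satisfies $Q'=\frac12Q+\frac12Q'M$, so it lies in $\bA$. Hence $\Theta_{\bA}=\Theta_E$.

It remains to show that the data do not imply $\bA$. There are $t\in\cT_P$ and $t'\neq t$ with $M(t'|t)>0$. By Lemma \ref{le:couple}(a) and (c), there is $\tilde Q\in\bQ_E$ with $\tilde q(t)>0$ under which $T=\tau(\bY)$ for some function $\tau$. The event $\{T=t',\tau(\bY)=t\}$ has probability zero under $\tilde Q$ and probability $\tilde q(t)M(t'|t)>0$ under $\tilde QM$. So $\tilde Q\notin\bA$, and (iii) fails. \qed

\section{Proof of Proposition \ref{pr:red}}\label{sec:red}

\textbf{Part (a)}: By symmetry, it suffices to consider a rule $m$ that replicates $z=0$. Fix $Q\in\bQ_E$ with $q(t)>0$ for all $t\in\cT_P$. I begin with two facts about feasible types.

First, $m_d(t)=0$ if $d\notin\{t_0,t_1\}$. Indeed, $Q_{t,d}$ can then be replaced by any other atomless measure of the same mass without affecting \eqref{eq:data}. So $H_d$ contains the unit vector of $t$, and \eqref{eq:orth} applies.

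Second, $m_d(t)=m_d(t')$ if $b_{z,d}(t)=b_{z,d}(t')$ for both values of $z$. Since the measures are atomless, there are disjoint sets $B,B'$ with $Q_{t,d}(B)=Q_{t',d}(B')>0$. Move the part of $Q_{t,d}$ on $B$ to type $t'$, and the part of $Q_{t',d}$ on $B'$ to type $t$. This preserves the masses and \eqref{eq:data}. Evaluating at $B$ shows that $H_d$ contains the difference of the unit vectors of $t$ and $t'$, and \eqref{eq:orth} again applies.

Call a feasible type $(t_0,t_1)=(d,e)$ with $d\neq e$ a switcher, and say that it leaves $d$ and enters $e$. By the first fact, the rule gives treatment $d$ to type $(d,d)$, and gives $d$ or $e$ to a switcher $(d,e)$. By the second fact, the probability of $e$ is a number $\alpha_d$ that depends only on $d$, and also a number $\beta_e$ that depends only on $e$. Thus
\begin{align}\label{eq:ab}
\alpha_d=\beta_e\quad\text{for every switcher }(d,e)~.
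\end{align}
Set $\alpha_d=0$ if no switcher leaves $d$, and $\beta_d=0$ if none enters $d$. With $O_d=\sum_{e\neq d}Q_{(d,e),d}$ and $I_d=\sum_{e\neq d}Q_{(e,d),d}$, replication says that
\begin{align}\label{eq:balance}
\alpha_dO_d=\beta_dI_d\equiv\nu_d\quad\text{for all }d~.
\end{align}
So $\alpha_d>0$ if and only if $\beta_d>0$. Let $\cD^+$ be the set of such $d$. By \eqref{eq:ab}, no switcher connects $\cD^+$ with its complement. We must show that $\cD^+$ is empty, so suppose that it is not.

Remove a fraction $\alpha_d$ of each switcher type $(d,e)$. For each $d$, add units of type $(d,d)$ whose outcomes $Y_d$ have measure $\nu_d$. This gives some $Q'\in\bQ_E$ in which $O_d$ and $I_d$ become $O_d-\nu_d$ and $I_d-\nu_d$. Replication under $Q'$ requires $\alpha_d(O_d-\nu_d)=\beta_d(I_d-\nu_d)$. For $d\in\cD^+$ we have $\nu_d\neq0$, so \eqref{eq:balance} gives $\alpha_d=\beta_d$. It follows that $O_d=I_d$, and hence that $P_0(\cdot,d)=P_1(\cdot,d)$, for all $d\in\cD^+$.

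Since $P_0\neq P_1$, there is then a switcher $(d,e)$ with $d,e\notin\cD^+$. Take $c\in\cD^+$. Both $(d,e)$ and $(c,c)$ have positive probability under $Q'$. Replace equal small masses of these two types by the types $(d,c)$ and $(c,e)$, with $Y_d$ and $Y_e$ distributed as for $(d,e)$ and $Y_c$ distributed as for $(c,c)$. This preserves \eqref{eq:data}. So $(d,c)$ is a switcher that connects $\cD^+$ with its complement, a contradiction.

\medskip\noindent\textbf{Part (b)}: Let $Q$ satisfy \eqref{eq:overlap}, which implies that each $G_d$ is atomless. Let $p(t)=\prod_zP_z(\cY,t_z)$ and define
\begin{align*}
Q^\circ_{t,d}=Q_{t,d}+\eta\,(p(t)-q(t))\,G_d\geq\eta\,p(t)\,G_d~.
\end{align*}
The masses do not depend on $d$. Since each $D_z$ has the same distribution under $p$ and $q$, \eqref{eq:data} holds. So every type in $\prod_z\cD_z$ is feasible, and clearly no other type is.

Fix $d$, and let $x\in\bR^{\cT_P}$ be orthogonal to $b_{z',d}$ for every $z'$. Choose $B$ with $G_d(B)=1/2$. For small $\epsilon>0$, adding $\epsilon\,x(t)\,(G_d(\cdot\cap B)-G_d(\cdot\setminus B))$ to $Q^\circ_{t,d}$ preserves nonnegativity, the masses and \eqref{eq:data}. Evaluating at $B$ shows that $x\in H_d$. Hence every vector orthogonal to $H_d$ is a linear combination of the $b_{z',d}$.

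If $m$ replicates $z$, it follows from \eqref{eq:orth} that $m_d=\sum_{z'}a_{z',d}\,b_{z',d}$ for some numbers $a_{z',d}$. Summing over $d$ gives $\sum_{z'}a_{z',t_{z'}}=1$ for all $t\in\prod_z\cD_z$. Varying one coordinate of $t$ shows that $a_{z',d}$ takes a single value $a_{z'}$ over $d\in\cD_{z'}$. For other $d$, $b_{z',d}$ vanishes on $\cT_P$. This gives the first equation in \eqref{eq:affine}. For any rule of this form, \eqref{eq:data} shows that \eqref{eq:replicate} is equivalent to the second equation. Under linear independence, that equation forces $a_z=1$ and $a_{z'}=0$ for $z'\neq z$.

\medskip\noindent\textbf{Part (c)}: If $\cD_z=\{d\}$, a rule that replicates $z$ must give $d$ to every feasible type, so $z$ is not redundant. Let $|\cD_z|\geq2$. If $P_z$ is a convex combination of the others, its weights define through \eqref{eq:affine} a replicating rule that does not depend on $t_z$. So $z$ is redundant.

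Conversely, let a rule satisfying \eqref{eq:affine} make $z$ redundant. If $\cD_{z'}$ contains a treatment $d$ that is not forced, some feasible type $t$ takes $d$ only at $z'$, and then $a_{z'}=m_d(t)$. Thus, whatever the number of forced treatments,
\begin{align}\label{eq:sign}
a_{z'}\geq0\quad\text{if }\cD_{z'}\text{ contains a treatment that is not forced.}
\end{align}
With at most one forced treatment, this covers all $z'$ with $|\cD_{z'}|\geq2$. The remaining values, if any, all force the same treatment $d$ and have the same $P_{z'}$. The sum of their coefficients is $m_d(t)\geq0$ for a feasible type $t$ that takes $d$ only at these values. After pooling this sum on one of them, all coefficients are nonnegative and add up to one. Since $m$ is not the rule $b_{z,d}$, we have $a_z<1$. Solving \eqref{eq:affine} for $P_z$ writes it as a convex combination of the others. \qed

\section{Proof of Corollary \ref{co:where}}

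By Part 1 of Appendix \ref{sec:main}, there is a Roy distribution $\tilde Q\in\bQ_E$ with $\tilde q\notin\cS$ that also satisfies Lemma \ref{le:couple}(c). Let $u_z$ be its utilities.

\medskip\noindent\textbf{Part (a)}: Let $Q'\in\bQ_E$ give every pair $(Y_d,Y_e)$ the same distribution as $\tilde Q$ does. Then, $Q'$-almost surely, for each $d\neq e$ there is a unique type $\tau_{de}=\tau_{ed}$ with $\sigma_d(Y_d)-\sigma_e(Y_e)=(d-e)\,\iota_{\tau_{de}}$. For distinct $c,d,e$, adding three such equations gives
\begin{align*}
(c-d)\,\iota_{\tau_{cd}}+(d-e)\,\iota_{\tau_{de}}+(e-c)\,\iota_{\tau_{ec}}=0~.
\end{align*}
The coefficients are nonzero modulo $K$, so the three types coincide. Hence all the $\tau_{de}$ equal a single $\tau$, and $(\tau,Y_d,Y_e)$ has under $Q'$ the distribution of $(T,Y_d,Y_e)$ under $\tilde Q$.

It follows that, under $Q'$, $\tau_z$ is the unique maximizer of $u_z(Y_d,d)$ and $(Y_{\tau_z},\tau_z)\sim P_z$. Since $(Y_{D_z},D_z)\sim P_z$ as well, $D_z$ and $\tau_z$ give the same expected utility. So they are equal almost surely, and $q'=\tilde q\notin\cS$.

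\medskip\noindent\textbf{Part (b)}: Let $(\bY,T)\sim\tilde Q$, and suppose that the claim fails along a subsequence. Along it, we can draw a type $T^n=(D^n_z)$, given the cells of $\bY$, whose distribution is in $\cS$ and which generates the discretized data. Let $u^n_z(Y_d,d)$ be the conditional expectation of $u_z(Y_d,d)$ given the cell of $Y_d$ in $\cC_n$. The treatments $D^n_z$ and $D_z$ give the same expectation of $u^n_z$. By martingale convergence,
\begin{align*}
E\big[u_z(Y_{D_z},D_z)-u_z(Y_{D^n_z},D^n_z)\big]\leq2\sum_dE\big|u_z(Y_d,d)-u^n_z(Y_d,d)\big|\to0~.
\end{align*}
When $D^n_z\neq D_z$, the integrand on the left is at least the gap between the two largest utilities. This gap is almost surely positive and does not depend on $n$. So $\text{Prob}\{T^n\neq T\}\to0$. As $\cS$ is closed, $\tilde q\in\cS$, a contradiction.

\medskip\noindent\textbf{Part (c)}: If $Q\in\bQ_E$ and $Q\{T\in\cR\}=1$, taking $t=T$ shows that \eqref{eq:welfare} is at least $\sum_z\int u_z\,dP_z$. Under $\tilde Q$, the maximum in \eqref{eq:welfare} is at most $\sum_zu_z(Y_{D_z},D_z)$. The inequality is strict on the event $T\notin\cR$, which has positive probability. So under $\tilde Q$, \eqref{eq:welfare} is strictly less than $\sum_z\int u_z\,dP_z$. \qed

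\section{Proof of Proposition \ref{pr:garble}}

Sufficiency follows from $\bar\mu(QM)=\bar\mu(Q)$. For necessity, suppose that $\Theta_{\cS'}\subseteq\Theta_{\cS}$, and fix $Q\in\bQ_E$ with $q\in\cS'$. For each treatment $e$, choose finitely many sets $B$ such that the vectors $(Q_{t,e}(B))_t$ span $H_e(Q)$. Apply Lemma \ref{le:couple} with one coordinate $j=(e,B)$ for each chosen pair and $g^j_d(y)=1\{d=e,\,y\in B\}$. Then
\begin{align*}
h^j_d(t)=1\{d=e\}\,Q_{t,e}(B)/q(t)~.
\end{align*}

The resulting $\tilde Q$ lies in $\bQ_E$ and has type distribution $q$. So $\bar\mu(\tilde Q)\in\Theta_{\cS'}$, and there is $Q'\in\bQ_E$ with $q'\in\cS$ and $\bar\mu(Q')=\bar\mu(\tilde Q)$. Construct $(\bY,T,T')$ with $(\bY,T)\sim\tilde Q$ and $(\bY,T')\sim Q'$, by drawing the two types independently given $\bY$. Write $T'=(D'_z)$. Let $M_\delta(t'|t)=\text{Prob}\{T'=t'\,|\,T=t\}$, defined arbitrarily if $q(t)=0$. Then $qM_\delta=q'\in\cS$.

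Fix $z$ and $j=(e,B)$, and let $V=v^j_0(Y_0)-h^j_0(T)$. By Lemma \ref{le:couple}(b), $V$ is integrable and $|v^j_d(Y_d)-V-h^j_d(T)|\leq\delta$ for all $d$. Both $(Y_{D_z},D_z)$ and $(Y_{D'_z},D'_z)$ have distribution $P_z$, so
\begin{align*}
E\big[v^j_{D'_z}(Y_{D'_z})\big]=E\big[v^j_{D_z}(Y_{D_z})\big]~.
\end{align*}
The term $V$ cancels, leaving $|E[h^j_{D'_z}(T)]-E[h^j_{D_z}(T)]|\leq2\delta$. Written out, this is
\begin{align*}
\Big|\sum_{t\in\cT_P}\big(M_\delta(\{t':t'_z=e\}\,|\,t)-b_{z,e}(t)\big)\,Q_{t,e}(B)\Big|\leq2\delta~.
\end{align*}
Let $M$ be a limit point of $M_\delta$ as $\delta\to0$. Since $\cS$ is closed, $qM\in\cS$. With $M$ in place of $M_\delta$, the sum vanishes for the chosen sets $B$. It then vanishes for all $B$, because the chosen vectors span $H_e(Q)$. So $QM$ satisfies \eqref{eq:data}. \qed

\section{Proof of Corollary \ref{co:menu}}

Call two values \emph{linked} if they are copies or mirrors. This is an equivalence relation on the values with $|\cD_z(\cR)|\geq2$. For a type in the right side of \eqref{eq:menu}, the treatment at one value determines the treatments at all values linked to it.

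\medskip\noindent\textbf{Part 1}: Suppose that \eqref{eq:menu} holds and $\Theta_{\cR}\neq\emptyset$. Under any $Q\in\bQ_E$, we have $T\in\prod_z\cD_z(\cR)$ almost surely. Keep $D_z$ at one representative $z$ of each class, and redefine the other coordinates in the class according to the links. The new type lies in $\cR$, and $\bY$ is unchanged.

It remains to check \eqref{eq:data} at a redefined value $z'$. If $z'$ is a copy of $z$, this holds because $\Theta_{\cR}\neq\emptyset$ implies $P_{z'}=P_z$. If $z'$ is a mirror of $z$, let $d\in\cD_z(\cR)$ and let $z_d$ be a value that forces $d$. The new probability of $\{Y_d\in B,D_{z'}=d\}$ is
\begin{align*}
Q\{Y_d\in B,~D_z\neq d\}=P_{z_d}(B,d)-P_z(B,d)~.
\end{align*}
The same calculation under a member of $\bQ_E$ supported on $\cR$ shows that this equals $P_{z'}(B,d)$. Hence $\Theta_{\cR}=\Theta_E$.

\medskip\noindent\textbf{Part 2}: Suppose that $\cR$ has no identifying content for any data compatible with it. Let $T$ be uniform on $\cR$. Given $T=t$, let each $Y_d$ be an equal mixture of the uniform distributions on $B^*$ and $B_t$, where $B^*$ and $(B_t:t\in\cR)$ are disjoint bounded subintervals of $\cY$. The resulting data have overlap, and their menus are $\cD_z=\cD_z(\cR)$.

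Apply Proposition \ref{pr:garble}, with $\cS'$ unrestricted, to a spanning distribution. This gives a kernel $M$ that maps every feasible type into $\cR$. By \eqref{eq:orth} and the spanning property, the rule $m^z_d(t)=M(\{t':t'_z=d\}\,|\,t)$ replicates $z$. Proposition \ref{pr:red}(b) then gives numbers $a_{zz'}$ with
\begin{align*}
m^z_d(t)=\sum_{z'}a_{zz'}1\{t_{z'}=d\}~\text{ on }~\prod_z\cD_z~,\quad\text{and}\quad P_z=\sum_{z'}a_{zz'}P_{z'}~.
\end{align*}
Evaluating the second equation at $(B_t,d)$ shows that
\begin{align}\label{eq:fix}
m^z_d(t)=1\{t_z=d\}\quad\text{for all }t\in\cR~.
\end{align}

Suppose that $a_{zz'}\neq0$ and $|\cD_{z'}|\geq2$. Take any $t\in\cR$ and $d\in\cD_{z'}\setminus\{t_{z'}\}$, and let $\hat t$ be $t$ with coordinate $z'$ changed to $d$. By \eqref{eq:fix},
\begin{align*}
0\leq m^z_{t_{z'}}(\hat t)=1\{t_z=t_{z'}\}-a_{zz'}\quad\text{and}\quad0\leq m^z_d(\hat t)=1\{t_z=d\}+a_{zz'}~.
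\end{align*}
If $a_{zz'}>0$, the first inequality shows that $z$ and $z'$ are copies. If $a_{zz'}<0$, the second shows that $t_z=d$ for every such $d$. Then $\cD_{z'}$ has two elements, and $t_z$ is the one that differs from $t_{z'}$. Both are forced by \eqref{eq:sign}, so $z$ and $z'$ are mirrors. Hence, on $\prod_z\cD_z$, the rule $m^z$ depends only on the coordinates linked to $z$, and it is constant if $|\cD_z|=1$.

Finally, let $t$ belong to the right side of \eqref{eq:menu}. For each $z$, choose $t'\in\cR$ with $t'_z=t_z$. Then $t'$ and $t$ agree at all values linked to $z$, so $m^z_{t_z}(t)=m^z_{t_z}(t')=1$ by \eqref{eq:fix}. Thus $M(\cdot\,|\,t)$ is the point mass at $t$, and so $t\in\cR$. The reverse inclusion in \eqref{eq:menu} holds by definition. \qed

\newpage
\end{document}
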